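\documentclass[12pt]{article}

\usepackage[margin = 1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsfonts, amsmath, amssymb, hyperref}
\usepackage[title]{appendix}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rols}{R_{\mathrm{ols}}}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A positive-part theorem for linear shrinkage in large-scale multivariate linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
  We study a prediction method of Wang and Zhao that rescales least squares coefficients by factors chosen to minimize an unbiased risk estimate. They constrain the factors to be nonnegative, by analogy with the positive-part James--Stein estimator. We ask which convex constraints are, like the positive part, guaranteed never to increase the risk. Nonnegativity fails as soon as there are two features, and its cost can approach the entire risk of least squares. For exchangeable errors, we prove that an explicit ellipsoidal constraint lowers the risk at every coefficient matrix, and that every harmless constraint contains this ellipsoid. For arbitrary error covariances, the harmless constraints reduce to a one-parameter family of half-spaces. We also give a necessary and sufficient finite-sample condition for a constrained rule to be no worse than least squares. It depends on the constraint only through its dimension.
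\end{abstract}

\section{Introduction} \label{introduction}

This paper concerns regression with a small number of features and a very large number of outcomes. A typical example is the imputation of thousands of gene expression levels from a small panel of measured genes. With so many outcomes, the amount of shrinkage to apply to each feature can be learned from the data. One must then decide which values the shrinkage factors are allowed to take.

Suppose that $X$ is a fixed $n \times p$ design matrix of rank $p < n$, with rows $X_i$, and that the $q$-dimensional outcomes satisfy
\begin{equation} \label{setup}
  Y_{i\cdot} = B^\top X_i + \epsilon_i, \quad \epsilon_i \sim N(0, \Sigma),
\end{equation}
independently over $i$. The $p \times q$ matrix $B$ and the positive definite matrix $\Sigma$ are unknown. The target is the mean outcome $B^\top X_0$ at a new covariate vector $X_0$.

\citet{wang2021linear} multiply the $j$th row of the ordinary least squares estimate of $B$ by a factor $\theta_j$, and select the factors by minimizing an unbiased estimate of the risk at $X_0$. They propose an unconstrained version and a version with $\theta_j \geq 0$, which they liken to the positive-part estimator of \citet{baranchik1964}. Their theory compares each version with its own oracle, asymptotically. Baranchik's theorem is a different kind of statement: imposing his constraint lowers the risk at every parameter value. It is natural to ask which constraints on $p$ factors have this property.

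Existing results do not answer this question. The unconstrained rule is a version of the matrix estimator of \citet{efron1972}. That estimator is improved by truncating its singular values under Frobenius loss, which averages over $X_0$ \citep{tsukuma2010}. At a fixed $X_0$, \citet{matsuda2022} and \citet{matsuda2023} compare it and its relatives with least squares, for known identity covariance. Work on tuning by unbiased risk estimates treats scalar shrinkage and model selection \citep{tibshirani2019}, or averages of nested models \citep{hansen2014}. General principles are of little help, since even tightening a correctly specified convex constraint can raise the risk \citep{alghattas2026}.

Here we identify the strongest harmless constraint, both for exchangeable errors and for arbitrary $\Sigma$. In the first case it is an ellipsoid that is already known, as the set of admissible linear estimators of a linear combination of normal means \citep{cohen1965, rao1976}. What is new is that tuning over this set dominates tuning over all linear rules. In the second case it is a half-space, and we characterize all harmless constraints. For $p \geq 2$ the sign constraint is harmful in both cases. We also determine exactly when a constrained rule is no worse than least squares, for every convex constraint and every $\Sigma$.

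\section{Method} \label{method}

Let $\hat{B}$ be the least squares estimate, with columns $\hat{B}_k$. \citet{wang2021linear} consider the rules
\begin{equation} \label{eq:model}
  \delta_k = \theta_0 + \sum_{j=1}^p X_{0j} \hat{B}_{jk} \theta_j, \quad k = 1, \ldots, q,
\end{equation}
under the risk $q^{-1} E \|\delta - B^\top X_0\|^2$. For fixed $\Theta = (\theta_0, \theta)$ we write this risk as $R(B, \Theta)$. Put
\[
  \eta^2 = X_0^\top (X^\top X)^{-1} X_0, \quad \tau = \tr \Sigma, \quad \hat{\tau} = \sum_{k=1}^q \hat{\sigma}_k^2,
\]
where $\hat{\sigma}_k^2$ is the usual unbiased residual variance of the $k$th outcome. Least squares has risk $\Rols = \eta^2 \tau / q$. Their unbiased estimate of $R(B, \Theta)$ is
\begin{equation} \label{erisk}
  \hat{R}_q(\Theta) = \frac{1}{q} \left\{ -\eta^2 \hat{\tau} + \|\hat{B}^\top X_0 - \delta\|^2 + 2 \hat{\tau} X_0^\top (X^\top X)^{-1} (X_0 \circ \theta) \right\},
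\end{equation}
with $\circ$ the elementwise product. We assume throughout that $q \geq p + 3$ and that no component of $X_0$ is zero.

Constraints are easiest to describe after the invertible change of variables from $\theta$ to $u$ given by
\[
  u = \eta^{-1} (X^\top X)^{-1/2} \{ X_0 \circ (\one - \theta) \}, \qquad x = \eta^{-1} (X^\top X)^{-1/2} X_0 .
\]
Here $\|x\| = 1$. Least squares corresponds to $u = 0$, and complete shrinkage $\theta = 0$ corresponds to $u = x$.

A \emph{constraint} is a closed convex set $K \subseteq \R^p$ that contains $0$. Let $\delta_K$ be the rule that minimizes \eqref{erisk} over $u \in K$ and $\theta_0 \in \R$, and let $R(K)$ be its risk. The unconstrained rule has $K = \R^p$. The constrained rule of \citet{wang2021linear} uses the set $\mathcal{S}$ on which $0 \leq \theta_j \leq M_q$ for all $j \geq 1$, where $M_q \geq 1$. They also bound the intercept, as a technical device. We leave it free except where stated.

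To compute $\delta_K$, let the columns of the $q \times (q-1)$ matrix $\Gamma$ be an orthonormal basis of $\one^\perp$, and define
\[
  Z = \Gamma^\top \hat{B}^\top (X^\top X)^{1/2}, \quad S = Z^\top Z .
\]
Then $Z = M + W$, where $M = EZ$ is unrestricted and the columns of $W$ are independent $N(0, \Sigma_0)$ vectors, with $\Sigma_0 = \Gamma^\top \Sigma \Gamma$. The statistic $\hat{\tau}$ is independent of $Z$, with mean $\tau$ and variance $2 \tr(\Sigma^2) / (n - p)$.

\begin{prop} \label{prop:canonical}
  The prediction is $\delta_K = \hat{B}^\top X_0 - \eta \Gamma Z u_K$, where
  \begin{equation} \label{eq:program}
    u_K = \argmin_{u \in K} \left( u^\top S u - 2 \hat{\tau} x^\top u \right).
  \end{equation}
  With $e = Wx$, its risk is $R(K) = \Rols + q^{-1} \eta^2 E ( \|e - Z u_K\|^2 - \|e\|^2 )$.
\end{prop}

In particular, the unconstrained solution is $\hat{u} = \hat{\tau} S^{-1} x$. We propose the constraint
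\begin{equation} \label{ellipsoid}
  \mathcal{E} = \{ u : \|u\|^2 \leq x^\top u \},
\end{equation}
the ball that has the segment $[0, x]$ as a diameter. In the original coordinates it is the ellipsoid
\[
  (X_0 \circ \theta)^\top (X^\top X)^{-1} \{ X_0 \circ (\one - \theta) \} \geq 0 .
\]
It requires the retained part of the least squares prediction to be nonnegatively correlated with the part that is removed. When $p = 1$ it reads $0 \leq \theta_1 \leq 1$. We will also need the half-spaces
\[
  \mathcal{H}_c = \{ u : x^\top u \leq c \}, \quad 1 \leq c \leq \infty .
\]
The smallest of these, $\mathcal{H}_1$, requires the last term of \eqref{erisk} to be nonnegative.

The rule $\delta_{\mathcal{E}}$ has no tuning parameter and is cheap to compute. If $\hat{u} \notin \mathcal{E}$, then $u_{\mathcal{E}} = (\hat{\tau} + t)(S + 2tI)^{-1} x$, where $t \in (0, \hat{\tau})$ places this vector on the boundary of $\mathcal{E}$. One eigendecomposition of $S$ serves for all $X_0$.

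\section{Theoretical properties} \label{theory}

Fix $X_0$, and fix $X^\top X$ up to a scalar multiple, so that the map from $\theta$ to $u$ is fixed. We call $K$ \emph{harmless} for a class of covariances if $R(K) \leq R(\R^p)$ for every $n > p$, every $q \geq p + 3$, every $B$, and every $\Sigma$ in the class.

\subsection{Theoretical results for exchangeable errors} \label{sec:exchangeable}

We begin with $\Sigma = \sigma^2 \{ (1 - \rho) I + \rho \one \one^\top \}$, where $\sigma^2$ and $\rho$ are unknown. This is the class used in the simulations of \citet{wang2021linear}. Our main result is a positive-part theorem for $\mathcal{E}$ and for a family of weaker constraints.

\begin{theorem} \label{theorem1}
  Let the errors be exchangeable. Let $\psi$ be convex and positively homogeneous with $0 \leq \psi(u) \leq \|u\|$, and let $K = \{ u : \psi(u)^2 \leq x^\top u \}$. Then for every $B$,
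  \[
    R(K) + \frac{1}{q} E \| \delta_K - \delta_{\R^p} \|^2 \leq R(\R^p).
  \]
  In particular, $R(\mathcal{E}) < R(\R^p)$ for every $B$.
\end{theorem}

The inequality resembles the Pythagorean inequality for projection onto a convex set that contains the target. That argument is unavailable here, because the $u$ that minimizes the loss need not lie in $\mathcal{E}$, even on average given $S$. The proof instead splits the cross term into two pieces. One is controlled by a reflection argument, as in the scalar case. The other vanishes when $p = 1$. It is controlled by integrating by parts along a direction in which $S$ grows while $u_K$ stays fixed. The proof conditions on $\hat{\tau}$, so it also covers the Efron--Morris estimator with any positive constant.

The next result shows that no part of $\mathcal{E}$ can be discarded. Let $\Delta(K)$ be the supremum, over $u \in \mathcal{E}$, of the length of the part of the segment $[0, u]$ that lies outside $K$. Then $0 \leq \Delta(K) \leq 1$, and $\Delta(K) = 0$ exactly when $K \supseteq \mathcal{E}$.

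\begin{theorem} \label{theorem2}
  Let $\Sigma = \sigma^2 I$ and $q \geq 2p + 4$. If the constraint $K$ does not contain $\mathcal{E}$, then
  \[
    \sup_B \frac{R(K) - R(\R^p)}{\Rols} \geq \Delta(K)^2 - \frac{3p + 9}{q}.
  \]
  The same holds if the intercept of $\delta_K$ is confined to $[-M_q, M_q]$.
\end{theorem}

Together, Theorems \ref{theorem1} and \ref{theorem2} show that $\mathcal{E}$ is the smallest harmless constraint for exchangeable errors.

We can now evaluate the sign constraint. The condition $\theta_j \geq 0$ is a half-space whose boundary passes through $x$. Its outer normal makes an angle $\alpha_j$ with $x$, where
\[
  \cos \alpha_j = \frac{|X_{0j}|}{\eta \{ (X^\top X)_{jj} \}^{1/2}} .
\]
The chord of $\mathcal{E}$ that leaves $0$ at an angle $\phi$ from $x$, toward this normal, has length $\cos \phi$. The half-space permits only the length $\cos \alpha_j / \cos(\alpha_j - \phi)$. Subtracting gives
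\begin{equation} \label{eq:sign}
  \Delta(\mathcal{S}) \geq \max_j \max_{0 \leq \phi \leq \alpha_j} \sin \phi \, \tan(\alpha_j - \phi).
\end{equation}
The $p$ normals are linearly independent, so at most one $\alpha_j$ is zero. The sign constraint is therefore harmful for every design with $p \geq 2$.

For orthogonal designs, $\sum_j \cos^2 \alpha_j = 1$, so the bound \eqref{eq:sign} tends to one as $p$ grows. If also $p / q \to 0$, the sign constraint can add nearly all of $\Rols$ to the risk. This is compatible with its good performance in the dense simulations of \citet{wang2021linear}. There the columns of $B$ are nearly equal, so the ideal $\theta$ is close to $0$, a value that the constraint allows.

\subsection{Theoretical results for arbitrary covariances} \label{sec:arbitrary}

When $\Sigma$ is unrestricted, far fewer constraints are harmless, and we can list them all.

\begin{theorem} \label{theorem3}
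  A constraint $K$ is harmless for the class of all positive definite $\Sigma$ if and only if, for some $c \in [1, \infty]$, it agrees with $\mathcal{H}_c$ on $\{ u : x^\top u > 0 \}$. In that case $\delta_K = \delta_{\mathcal{H}_c}$.
\end{theorem}

Sufficiency is the classical positive-part argument, applied conditionally. The content of the theorem is the converse: any other constraint raises the risk somewhere. This includes $\mathcal{E}$ when $p \geq 2$, so Theorem \ref{theorem1} cannot be extended to all $\Sigma$. Unlike the sign constraint, however, the ellipsoid never excludes the best fixed rule. This gives the following bound.

\begin{prop} \label{prop:oracle}
  For every $B$ and $\Sigma$, with $\|\Sigma\|$ the operator norm,
  \[
    \frac{R(\mathcal{E}) - \min_{\Theta \in \R^{p+1}} R(B, \Theta)}{\Rols}
    \leq \frac{2 (p + 2) \|\Sigma\|}{\tau} + \left\{ \frac{2 \|\Sigma\|}{(n - p) \tau} \right\}^{1/2}.
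  \]
\end{prop}

Finally, we compare constrained rules with least squares. Let $\lambda_1 \geq \cdots \geq \lambda_{q-1}$ be the eigenvalues of $\Sigma_0$. If $x^\top u \leq 0$ throughout $K$, then $\delta_K$ is least squares itself, so we exclude this case.

\begin{theorem} \label{theorem4}
  Let $K$ be a constraint of dimension $k$ that contains a point with $x^\top u > 0$. For given $n$, $q$ and $\Sigma$, we have $R(K) \leq \Rols$ for every $B$ if and only if
  \begin{equation} \label{eq:threshold}
    \tau + \frac{2 \tr(\Sigma^2)}{(n - p) \tau} \leq 2 \left( \sum_{j > k} \lambda_j - \lambda_1 \right).
  \end{equation}
\end{theorem}

The constraints $\R^p$, $\mathcal{S}$, $\mathcal{E}$ and $\mathcal{H}_c$ all have $k = p$. They therefore guarantee no loss relative to least squares for exactly the same covariances. For $\Sigma = \sigma^2 I$ the condition is $q \geq 2p + 4 + 2 / (n - p)$. For exchangeable errors with $\rho \geq 1/2$ it fails, however many outcomes there are.

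Condition \eqref{eq:threshold} is of the type found by \citet{bock1975} for a single shrinkage factor. When $K$ is a cone, $\delta_K$ conditionally shrinks toward a convex set, a situation studied for spherical errors by \citet{bock1982} and \citet{kuriki2000}. Theorem \ref{theorem4} needs neither a cone nor spherical errors, and it includes the converse.

\section{Discussion} \label{discussion}

With one shrinkage factor, the positive part can be described as preserving a sign, as keeping the covariance penalty in \eqref{erisk} nonnegative, or as discarding the inadmissible linear rules. With several factors these descriptions lead to three different constraints, $\mathcal{S}$, $\mathcal{H}_1$ and $\mathcal{E}$. The first can be very costly. The second is the strongest constraint that is harmless for all covariances, and the third is the strongest that is harmless for exchangeable errors.

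One gap remains in the exchangeable case. Theorem \ref{theorem1} covers many convex sets that contain $\mathcal{E}$, but not all of them, and we have not determined whether every such set is harmless. Our results also use normality, and they concern constraints that are fixed before the outcomes are seen. They do not assert that $\delta_{\mathcal{E}}$ is admissible, or that it improves on $\delta_{\mathcal{S}}$ at every $B$.

\begin{appendices}

\section{Proof of Proposition \ref{prop:canonical} and two lemmas} \label{appendix:A}

Let $Z_+ = \hat{B}^\top (X^\top X)^{1/2}$. Then $\delta = \hat{B}^\top X_0 - \eta Z_+ u + \theta_0 \one$ and
\[
  q \hat{R}_q(\Theta) / \eta^2 = \hat{\tau} + \| Z_+ u - \theta_0 \one / \eta \|^2 - 2 \hat{\tau} x^\top u .
\]
Minimizing over $\theta_0$ replaces the vector inside the norm by $\Gamma \Gamma^\top Z_+ u = \Gamma Z u$. This gives \eqref{eq:program} and the formula for $\delta_K$. Along $\one$, the error of $\delta_K$ equals that of least squares. Its remaining coordinates are $\eta (e - Z u_K)$, which gives the risk formula.

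In the rest of the appendix we write
\[
  a = \hat{\tau}, \quad u = u_K, \quad h = x^\top u, \quad g = Zu, \quad \hat{g} = Z \hat{u}, \quad \xi = Su - ax .
\]
Thus $g - \hat{g} = Z S^{-1} \xi$. Derivatives are taken with $a$ fixed, on the open set where $Z$ has rank $p$.

\begin{lemma} \label{lemma1}
  Suppose that $K$ has dimension $k$ and contains a point with positive inner product with $x$. Then $u$ is locally Lipschitz in $(Z, a)$ and
  \begin{equation} \label{eq:bounds}
    0 < \|g\|^2 \leq a h \leq \|\hat{g}\|^2 \leq a^2 \|S^{-1}\| .
  \end{equation}
  For almost every $Z$ there is a symmetric matrix $P$ of rank at most $k$ such that
  \[
    du = -P \, (dS) \, u, \quad 0 \preceq P \preceq S^{-1}, \quad P \xi = 0 .
  \]
\end{lemma}

\noindent\emph{Proof.} The Lipschitz property follows from the strong convexity of \eqref{eq:program}. The minimum in \eqref{eq:program} is negative, so $u \neq 0$. The vector $g$ is the projection of $\hat{g}$ onto the convex set $ZK$, which contains $0$. Hence $\|g\|^2 \leq \hat{g}^\top g = ah$, and \eqref{eq:bounds} follows from the Cauchy--Schwarz inequality.

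Fix a point $Z$ at which $u$ is differentiable. Let $\Phi(y)$ minimize $v^\top S v - 2 y^\top v$ over $v \in K$. Comparing optimality conditions shows that the solution $u'$ at a nearby matrix $S'$ satisfies $u' = \Phi\{ ax - (S' - S) u' \}$. Since $\Phi$ is Lipschitz,
\[
  u' = \Phi\{ ax - (dS) u \} + o(\|dZ\|).
\]
The linear map $dZ \mapsto (dS) u$ is onto $\R^p$. Therefore $\Phi$ is differentiable at $ax$, and its derivative $P$ satisfies $du = -P (dS) u$.

The map $\Phi$ is the gradient of a convex function, and $\Phi(y)$ is the projection of $S^{-1} y$ onto $K$ in the metric defined by $S$. So $P$ is symmetric, has rank at most $k$, and satisfies $0 \preceq P \preceq S^{-1}$. Finally, $\Phi(ax + s \xi) = u$ for all $s \leq 1$, which gives $P \xi = 0$. \hfill $\square$

\begin{lemma} \label{lemma2}
  (i) If $\Sigma_0 \succeq \varepsilon I$, then $E \|S^{-1}\|^{5/4} \leq C \varepsilon^{-5/4}$, where $C$ depends only on $p$ and $q$.

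  (ii) Let $Z = Z_0 + \varepsilon^{1/2} N$. Suppose that $Z_0^\top Z_0 \succeq c^2 I$ for a constant $c > 0$, and that $N$ is independent of $Z_0$, with independent columns from a fixed nondegenerate centered normal law. Then $\|S^{-1}\|$ is uniformly integrable as $\varepsilon \to 0$.
\end{lemma}

\noindent\emph{Proof.} We have $\|S^{-1}\| \leq \tr S^{-1} = \sum_j \|r_j\|^{-2}$, where $r_j$ is the residual of the $j$th column of $Z$ on the others. Given the others, $r_j / \varepsilon^{1/2}$ is normal in $q - p \geq 3$ dimensions with a uniformly bounded density. This proves (i).

For (ii), $\|S^{-1}\| \leq 4 / c^2$ unless $\varepsilon^{1/2} \|N\| > c / 2$. The probability of that event is exponentially small in $1 / \varepsilon$. By (i) and H\"older's inequality, its contribution to $E \|S^{-1}\|$ tends to zero. \hfill $\square$

\medskip
By \eqref{eq:bounds} and Lemma \ref{lemma2}(i), all the risks in this paper are finite.

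\section{Proof of Theorem \ref{theorem1}} \label{appendix:B}

Here $\Sigma_0$ is a multiple of the identity, and after rescaling we may take $\Sigma_0 = I$. We condition on $a$ throughout. Since $e - g = Z(x - u) - Mx$,
\[
  \|e - \hat{g}\|^2 - \|e - g\|^2 - \|g - \hat{g}\|^2 = 2 (g - \hat{g})^\top (e - g) = 2 \xi^\top (x - u - S^{-1} Z^\top M x).
\]
Define $H = E(S^{-1} Z^\top M \mid S)$. We must show that
\begin{equation} \label{eq:cross}
  E \, \xi^\top (x - u - Hx) \geq 0 .
\end{equation}

\emph{Step 1: $H$ is symmetric and positive semidefinite.} Write $Z = O S^{1/2}$ with $O^\top O = I$, and put $F = M S^{1/2}$. Given $S$, the matrix $O$ has density proportional to $\exp \tr(O^\top F)$ with respect to the uniform law. This is the matrix Fisher distribution \citep{khatri1977}, and
\[
  H = S^{-1/2} E(O^\top F \mid S) S^{-1/2}.
\]
Take a singular value decomposition $F = U_1 D U_2^\top$, with $U_1$ and $U_2$ square. Then $O' = U_1^\top O U_2$ has density proportional to $\exp(\sum_j D_{jj} O'_{jj})$.

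Changing the signs of row $i$ and, if $i \leq p$, of column $i$ preserves this law. So the off-diagonal entries of $O'$ have mean zero. Changing the sign of row $j$ alone shows that $E O'_{jj} = E \{ O'_{jj} \tanh(D_{jj} O'_{jj}) \} \geq 0$. Hence $E(O^\top F \mid S) = U_2 (E O')^\top D U_2^\top$ is symmetric and positive semidefinite, and so is $H$.

\emph{Step 2: splitting the cross term.} The point $x / 2$ is strictly feasible. The optimality conditions for \eqref{eq:program} therefore give
\[
  \xi = t (x - 2c), \quad t \geq 0, \quad c \in \psi(u) \, \partial \psi(u), \quad t \{ \psi(u)^2 - h \} = 0 .
\]
Every subgradient $s$ of $\psi$ at $u$ satisfies $\|s\| \leq 1$ and $s^\top u = \psi(u)$. Thus $\|c\|^2 \leq h$, and $c^\top u = h$ whenever $t > 0$. Put
\[
  b = x - c, \quad A = t \, b b^\top .
\]
Then $A \succeq 0$, $Au = 0$ and $\xi^\top u = -th$. The last identity gives $t = a - \|g\|^2 / h < a$. Since $\xi = t(b - c)$ and $x = b + c$, Step 1 yields
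\begin{align*}
  \xi^\top (x - u) &= t ( \|b\|^2 - \|c\|^2 + h ) \geq \tr A, \\
  \xi^\top H x &= t ( b^\top H b - c^\top H c ) \leq \tr(AH).
\end{align*}
Let $V = Z S^{-1} A$. Then $E \{ \tr A - \tr(AH) \} = E \tr(W^\top V)$. So \eqref{eq:cross} will follow if
\begin{equation} \label{eq:field}
  E \tr(W^\top V) \geq 0 .
\end{equation}

\emph{Step 3: $V$ has nonnegative divergence.} By Lemma \ref{lemma1}, both $t = -\xi^\top u / h$ and $tb = (\xi + tx) / 2$ are locally Lipschitz in $Z$. Also $\|b\| \leq 1 + h^{1/2}$. The map $(y, t) \mapsto y y^\top / t$ is Lipschitz on each cone $\|y\| \leq Ct$, so $A$ is locally Lipschitz. Its derivative vanishes almost everywhere on $\{ t = 0 \}$.

On $\{ t > 0 \}$, $A$ is a smooth function of $(u, \xi)$. With $\zeta = (dS) u$, we have $du = -P \zeta$ and $d\xi = \zeta - S P \zeta$. Hence $dA = A'[\zeta]$ for a linear map $A'$ with symmetric values. Differentiating $Au = 0$ gives
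\[
  A'[\zeta] \, u = A P \zeta .
\]

With $A$ held fixed, the divergence of $Z S^{-1} A$ equals $(q - p - 2) \tr(S^{-1} A)$, because $Z$ has $q - 1$ rows. The rest of $\dv V$ is the sum over $i$ and $j$ of the derivative of $A_{ij}$ in the direction $dZ = Z S^{-1} \iota_i \iota_j^\top$, where $\iota_1, \ldots, \iota_p$ are the coordinate vectors. In this direction, $dS = \iota_i \iota_j^\top + \iota_j \iota_i^\top$ and $\zeta = u_j \iota_i + u_i \iota_j$. The sum is therefore $2 \sum_i (A'[\iota_i] u)_i = 2 \tr(AP)$. We conclude that, almost everywhere,
\[
  \dv V = (q - p - 2) \tr(S^{-1} A) + 2 \tr(PA) \geq 0 .
\]

\emph{Step 4: integration by parts.} We have $2 Z S^{-1} (tb) = g - (1 - t/a) \hat{g}$. By \eqref{eq:bounds}, the Frobenius norm of $V$ satisfies
\[
  \|V\|_F \leq \|\hat{g}\| (1 + h^{1/2}) \leq C_a (1 + \|S^{-1}\|).
\]
Lemma \ref{lemma2}(i) shows that $(1 + \|W\|_F) \|V\|_F$ is integrable.

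Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0, 1]$ and to $1$ on $[2, \infty)$. The field
\[
  V_{\varepsilon} = \chi(\det S / \varepsilon) \{ 1 - \chi(\varepsilon \|Z\|_F) \} V
\]
is Lipschitz with compact support. Along $V$ we have $dS = 2A \succeq 0$, so the first cutoff contributes a nonnegative term to the divergence. The second contributes at least $-C \varepsilon \|V\|_F$. The lemma of \citet{stein1981} now gives $E \tr(W^\top V_{\varepsilon}) \geq -C \varepsilon E \|V\|_F$. Letting $\varepsilon \to 0$ proves \eqref{eq:field}.

For $K = \mathcal{E}$, we have $\hat{u} \notin K$ whenever $S \prec aI$. This event has positive probability, so $R(\mathcal{E}) < R(\R^p)$.

\section{Proof of Theorem \ref{theorem2}} \label{appendix:C}

Take $\sigma = 1$. Let $v$ be a unit vector with $x^\top v > 0$ such that $K$ cuts a length $\Delta > 0$ from the chord $[0, (x^\top v) v]$ of $\mathcal{E}$. Let $M = s M_0$, where the kernel of $M_0$ is spanned by $v$. Let $P_0$ be the projection onto the orthogonal complement of the range of $M_0$; it has rank $q - p$. The vectors
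\[
  r = P_0 W v, \quad r' = P_0 W \{ x - (x^\top v) v \}
\]
are independent, and $P_0 e = (x^\top v) r + r'$.

Fix $(W, a)$ with $r \neq 0$ and let $s \to \infty$. If $Z v_s \to 0$ for unit vectors $v_s$, then $v_s \to \pm v$ along a subsequence, which forces $r = 0$. So $\|S^{-1}\|$ stays bounded. Comparison with least squares gives $\|g\|^2 \leq 2ah$, even when the intercept is bounded. Hence $u$ and $g$ stay bounded, and $M_0 u \to 0$.

Every limit point of $u$ is therefore a multiple of $v$ that lies in $K$. It has the form $(x^\top v - \Delta') v$ with $\Delta' \geq \Delta$. Since $P_0 g = P_0 W u$,
\[
  \liminf_{s \to \infty} \|e - g\|^2 \geq \min_{\Delta' \geq \Delta} \|\Delta' r + r'\|^2 \geq \|\Delta r + r'\|^2 - \frac{(r^\top r')^2}{\|r\|^2}.
\]
By Fatou's lemma,
\begin{equation} \label{eq:lower}
  \liminf_{s \to \infty} E \|e - g\|^2 \geq (q - p) \Delta^2 + E \|r'\|^2 - 1 .
\end{equation}

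For the unconstrained rule, $Z^\top \hat{g} = ax$. Thus $M_0^\top \hat{g} \to 0$ and $(Wv)^\top \hat{g} = a x^\top v$. As above, the limit points of $P_0 \hat{g}$ are multiples of $r$. It follows that $\hat{g} \to a (x^\top v) r / \|r\|^2$. Lemma \ref{lemma2}(i) gives uniform integrability, so
\[
  \lim_{s \to \infty} E \|e - \hat{g}\|^2 = p - 1 + E \|r'\|^2 + (x^\top v)^2 E \left( \|r\| - \frac{a}{\|r\|} \right)^2 .
\]
Now $\|r\|^2 \sim \chi^2_{q-p}$, $Ea = q$ and $\var a \leq 2q$. For $q \geq 2p + 4$, the last expectation is
\[
  2 + \frac{(p + 2)^2 + \var a}{q - p - 2} \leq p + 8 .
\]
Subtracting from \eqref{eq:lower} leaves at least $q \Delta^2 - 3p - 8$. A bounded intercept can in addition remove at most the expected squared error along $\one$, which is $1$ on this scale. Divide by $\tau = q$ and let $\Delta$ increase to $\Delta(K)$.

\section{Proof of Theorem \ref{theorem3}} \label{appendix:D}

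If $K$ agrees with $\mathcal{H}_c$ on $\{ x^\top u > 0 \}$, then $\delta_K = \delta_{\mathcal{H}_c}$, because both solutions have $h > 0$ by \eqref{eq:bounds}.

\emph{Sufficiency.} Let $P_1$ be the projection onto the orthogonal complement of $\{ Zv : v \perp x \}$. It is independent of $Zx$. Put $r = P_1 Z x$, $\mu = P_1 M x$ and $\hat{h} = a / \|r\|^2$. Then $\hat{g} = \hat{h} r$, and for $K = \mathcal{H}_c$ we have $g = \min(\hat{h}, c) \, r$. On the event $\hat{h} > c$,
\[
  \|e - \hat{g}\|^2 - \|e - g\|^2 = \{ (\hat{h} - 1)^2 - (c - 1)^2 \} \|r\|^2 + 2 (\hat{h} - c) \, \mu^\top r .
\]
The first term is nonnegative because $c \geq 1$. Given $P_1$ and $a$, the vector $r$ is normal with mean $\mu$. In an eigenbasis of its covariance the coordinates are independent, and each $\mu_i r_i$ has nonnegative mean given $|r_1|, |r_2|, \ldots$. So the second term has nonnegative expectation on this event.

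\emph{Necessity.} Let $K$ be harmless. Theorem \ref{theorem2} with large $q$ gives $K \supseteq \mathcal{E}$. On $\{ x^\top v > 0 \}$, the gauge $\gamma(v) = \inf \{ s > 0 : v \in sK \}$ is therefore a finite convex function, and
\begin{equation} \label{eq:Psi}
  \Psi(v) := (x^\top v) \gamma(v) \leq \|v\|^2 .
\end{equation}
If $\nabla \gamma$ is a multiple of $x$ wherever it exists, then $\gamma(v) = x^\top v / c$ for some $c \in [1, \infty]$, as claimed. Otherwise there is a point $u_0$ with $x^\top u_0 > 0$ at which $\gamma$ has a gradient $\nu$ that is not a multiple of $x$. By homogeneity we may take $\gamma(u_0) = 1$. We will find parameters for which
\[
  D = \|e - \hat{g}\|^2 - \|e - g\|^2
\]
has negative mean, contradicting harmlessness.

\emph{Step 1: reduction to rank-one noise in a plane.} Let $f$ be a unit vector, and consider the degenerate model
\[
  a = 1, \quad Z = f z^\top + M_1, \quad z \sim N(m, I_p), \quad M_1^\top f = 0, \quad M_1^\top M_1 = \Omega \succ 0 .
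\]
Here $S = \Omega + z z^\top$ and $e = f \, x^\top (z - m)$. This model is the limit of \eqref{setup} with $\Sigma = (\Gamma f)(\Gamma f)^\top + \varepsilon I$, as $\varepsilon \to 0$ and $n \to \infty$. The value of $ED$ converges, by Lemmas \ref{lemma1} and \ref{lemma2}(ii). It is thus enough to obtain $ED < 0$ in the degenerate model.

Choose orthonormal coordinates with the first axis along $u_0$, so that $x_1 > 0$ and $\nu_1 > 0$. Since $\nu$ is not a multiple of $x$, the second axis can be chosen so that $\nu_2 / \nu_1 > x_2 / x_1$. Take $\Omega$ block diagonal, with a fixed leading $2 \times 2$ block and second block $\Lambda I$, and let $\Lambda \to \infty$.

The second block acts in \eqref{eq:program} as a quadratic penalty. Both minimizers converge to the minimizers over the plane of the first two axes, and the penalty terms tend to zero. Also $\|g\|$ and $\|\hat{g}\|$ are uniformly bounded, by \eqref{eq:bounds}. The remaining coordinates of $z$ then contribute only a term of mean zero to $D$. We may therefore work in this plane, with $x = (x_1, x_2)^\top$ and $\nu = (\nu_1, \nu_2)^\top$. Inequality \eqref{eq:Psi} still holds there.

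\emph{Step 2: choice of parameters.} Put $\kappa_0 = (x_2 / x_1 + \nu_2 / \nu_1) / 2$. Choose $\kappa$ and $T$ such that
\[
  \kappa_0 < \kappa < \nu_2 / \nu_1, \quad T x_1 (\nu_2 - \kappa \nu_1) \geq 2,
\]
and set
\[
  \Omega = x_1 \nu_1 \begin{pmatrix} 1 & \kappa \\ \kappa & L \end{pmatrix}, \quad m = s m_0, \quad m_0 = (-T, 1)^\top, \quad z = s \zeta .
\]
For $v = (1, -\vartheta)^\top$,
\[
  v^\top \Omega v - \Psi(v) = x_1 \nu_1 \{ -2 (\kappa - \kappa_0) \vartheta + L \vartheta^2 + o(\vartheta) \},
\]
where the remainder does not involve $L$. Choose $\vartheta_0 \in (0, 1/T)$ with $|x_2| \vartheta_0 < x_1$, so small that this expression is nonnegative on $[-\vartheta_0, 0]$ for every $L \geq 0$. Then fix $L$ so large that $\Omega \succ 0$ and $v^\top \Omega v \geq \|v\|^2$ whenever $|v_2| \geq \vartheta_0 |v_1|$.

By \eqref{eq:Psi}, $\Psi(v) > v^\top \Omega v$ is now possible only for $v$ proportional to $(1, -\vartheta)^\top$ with $0 < \vartheta < \vartheta_0$. It does hold for all sufficiently small $\vartheta > 0$.

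\emph{Step 3: where $D$ is nonzero.} If $D \neq 0$, then $\gamma(\hat{u}) > 1$, and so
\[
  \|\hat{u}\|^2 \geq \Psi(\hat{u}) > x^\top \hat{u} = \hat{u}^\top \Omega \hat{u} + (z^\top \hat{u})^2 .
\]
By Step 2, $\zeta$ then lies within $1/s$ of the double cone $\mathcal{C}$ formed by the lines through $0$ and $(\vartheta, 1)^\top$, for $0 \leq \vartheta \leq \vartheta_0$. The distance from $m_0$ to such a line is $(T + \vartheta) / (1 + \vartheta^2)^{1/2}$, which exceeds $T$ for $0 < \vartheta \leq \vartheta_0$. The unique nearest point of $\mathcal{C}$ to $m_0$ is therefore $\zeta_0 = (0, 1)^\top$, at distance $T$.

\emph{Step 4: the sign of $D$ near $\zeta_0$.} When $\gamma(\hat{u}) > 1$, the optimality condition is $S(\hat{u} - u) = \ell \nu'$ for some $\ell > 0$ and $\nu' \in \partial \gamma(u)$. Hence
\begin{equation} \label{eq:D}
  D = \ell \left\{ \nu'^\top (\hat{u} + u) - 2 (\nu'^\top S^{-1} z) \, x^\top (z - m) \right\}.
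\end{equation}
As $s \to \infty$, locally uniformly in $\zeta \neq 0$ and with $v \perp \zeta$,
\[
  \hat{u} \to \frac{(x^\top v) v}{v^\top \Omega v}, \qquad s S^{-1} z \to \frac{\Omega^{-1} \zeta}{\zeta^\top \Omega^{-1} \zeta} .
\]
At $\zeta_0$ these limits are $u_0$ and $(-\kappa, 1)^\top$.

Now let $s \to \infty$ and $\zeta \to \zeta_0$ together. Comparison with the feasible point $\hat{u} / \gamma(\hat{u})$ gives $\|g - \hat{g}\| \to 0$. Since $S \succeq \Omega$, it follows that $u \to u_0$, and hence $\nu' \to \nu$. The braces in \eqref{eq:D} tend to $2 - 2 T x_1 (\nu_2 - \kappa \nu_1) \leq -2$. So there is a neighborhood $\mathcal{N}$ of $\zeta_0$ on which, for all large $s$, either $D = 0$ or $D \leq -\ell$.

\emph{Step 5: the sign of $ED$.} By Step 3 there is a $T_1 > T$ such that, for large $s$, every $\zeta \notin \mathcal{N}$ with $D \neq 0$ has $\|\zeta - m_0\| \geq T_1$. Since $|D| \leq C (1 + \|z - m\|)$, these points contribute at most $C s \exp(-s^2 T_1^2 / 2)$ to $ED$.

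By Step 2, $\mathcal{N}$ contains a closed disc, centered at $(\vartheta, 1)^\top$ for a small $\vartheta > 0$, on which $\lim_s \gamma(\hat{u}) > 1$ and $\|\zeta - m_0\| \leq T_2$ for some $T_2 < T_1$. On this disc, $\|\hat{u} - u\| = \ell \|S^{-1} \nu'\|$ is bounded away from zero for large $s$, and therefore so is $\ell$. The disc contributes at most $-C' \exp(-s^2 T_2^2 / 2)$, with $C' > 0$. Thus $ED < 0$ for large $s$.

\section{Proof of Theorem \ref{theorem4}} \label{appendix:E}

Condition on $a$ and on $Z(I - x x^\top)$, and regard $g$ as a function of $y = Zx$. If $dZ = (dy) x^\top$, then $(dS) u = (x g^\top + h Z^\top) \, dy$. Put $\Pi = Z P Z^\top$. By Lemma \ref{lemma1}, $0 \preceq \Pi \preceq I$ and $\Pi$ has rank at most $k$. Moreover, $P \xi = 0$ gives $Z P x = \Pi g / a$. Therefore
\[
  \frac{\partial g}{\partial y} = h (I - \Pi) - \frac{\Pi g g^\top}{a}.
\]
This matrix has norm at most $2h$, which is integrable. The function $g$ is locally Lipschitz off a subspace of codimension $q - p \geq 3$, so it is absolutely continuous on almost every line. Stein's lemma gives
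\begin{equation} \label{eq:risk}
  \frac{q}{\eta^2} \{ R(K) - \Rols \} = E \left[ \|g\|^2 - 2h \tr \{ \Sigma_0 (I - \Pi) \} + \frac{2}{a} g^\top \Sigma_0 \Pi g \right].
\end{equation}
Let $c_0$ be the right side of \eqref{eq:threshold}. That condition is equivalent to $E \{ a (a - c_0) \} \leq 0$.

\emph{Sufficiency.} We have $\tr \{ \Sigma_0 (I - \Pi) \} \geq \sum_{j > k} \lambda_j$, $g^\top \Sigma_0 \Pi g \leq \lambda_1 \|g\|^2$ and $h \geq \|g\|^2 / a$. So \eqref{eq:risk} is at most
\[
  E \{ \varphi(a) \, a (a - c_0) \}, \quad \text{where } \varphi(a) = E ( \|g\|^2 \mid a ) / a^2 .
\]
The function $\varphi$ is nonincreasing, by a standard property of projections \citep{calamai1987}. To see this, fix $Z$ and let $f$ and $f'$ be the values of $g / a$ at $a < a'$. Adding the two projection inequalities gives $(f' - f)^\top (a' f' - a f) \leq 0$. Hence $(\|f'\| - \|f\|)(a' \|f'\| - a \|f\|) \leq 0$, which forces $\|f'\| \leq \|f\|$.

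Under \eqref{eq:threshold} we have $c_0 > 0$, and $\varphi(a) a (a - c_0) \leq \varphi(c_0) a (a - c_0)$ for every $a$. Taking expectations gives $R(K) \leq \Rols$.

\emph{Necessity.} Let $\mathcal{L}$ be the span of $K$, and choose $u_0$ in the relative interior of $K$ with $x^\top u_0 > 0$. Let $f_1, f_2, \ldots$ be orthonormal eigenvectors of $\Sigma_0$ for $\lambda_1, \lambda_2, \ldots$. Choose $M_0$ of rank $p$ that maps $u_0$ to $f_1$ and maps $\mathcal{L} \cap x^\perp$ onto the span of $f_2, \ldots, f_k$. Put $M = s M_0$, fix $(W, a)$, and let $s \to \infty$.

The minimizer over $\mathcal{L}$ satisfies $s^2 u_{\mathcal{L}} \to a (x^\top u_0) u_0$. For large $s$ it lies in the relative interior of $K$, and so it equals $u$. Then $h = \|g\|^2 / a$ and $\Pi$ is the projection onto $Z \mathcal{L}$. Thus $s g \to a (x^\top u_0) f_1$, and $\Pi$ tends to the projection onto the span of $f_1, \ldots, f_k$.

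After multiplication by $s^2$, the integrand in \eqref{eq:risk} is bounded in absolute value by $C a (1 + a) s^2 \|S^{-1}\|$. This is uniformly integrable, by Lemma \ref{lemma2}(ii) applied to $Z / s$. Consequently,
\[
  s^2 \frac{q}{\eta^2} \{ R(K) - \Rols \} \to (x^\top u_0)^2 E \{ a (a - c_0) \},
\]
which is positive when \eqref{eq:threshold} fails.

\section{Proof of Proposition \ref{prop:oracle}} \label{appendix:F}

After minimization over $\theta_0$, the risk of a fixed rule is $q^{-1} \eta^2 ( \|Mu\|^2 + \tau \|x - u\|^2 )$. Its minimizer is $u = Jx$, where $J = \tau (M^\top M + \tau I)^{-1}$. This point lies in $\mathcal{E}$ because $J^2 \preceq J$. Since $\hat{R}_q$ is unbiased, the solution for $K = \mathcal{E}$ satisfies
\[
  E ( a + \|g\|^2 - 2ah ) \leq \frac{q}{\eta^2} \min_{\Theta} R(B, \Theta).
\]
Next, $\tau = \one^\top \Sigma \one / q + \sum_j \lambda_j$, so $\sum_{j > p} \lambda_j - \lambda_1 \geq \tau - (p + 2) \|\Sigma\|$. We also have $\|g\|^2 \leq ah$, and $0 \leq h \leq 1$ on $\mathcal{E}$. Substituting these into \eqref{eq:risk} gives
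\[
  \frac{q}{\eta^2} R(\mathcal{E}) \leq E ( a + \|g\|^2 - 2ah ) + E \{ (a - \tau)(2h - 1) \} + 2 (p + 2) \|\Sigma\| .
\]
The middle term is at most $(\var a)^{1/2} \leq \{ 2 \tau \|\Sigma\| / (n - p) \}^{1/2}$. Dividing by $\tau$ completes the proof.

\end{appendices}

\end{document}
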